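\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\operatorname{\mathbb{E}}}
\renewcommand{\P}{\operatorname{\mathbb{P}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{ShapeFit revisited: A short proof of exact location recovery\\ in every dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Take $n$ independent Gaussian points in $\R^d$, observe their pairwise directions along the edges of a random graph $G(n,p)$, and let an adversary replace up to $\gamma n$ of the observations at each point. Hand, Lee and Voroninski proved that the convex program ShapeFit recovers the points, up to translation and scale, for $\gamma$ of order $p^4$ in high dimensions and of order $p^5/\log^3 n$ in three dimensions. We give one short, elementary proof of both theorems. It locates every point from a single well-shaped triangle, and then passes from the complete graph to $G(n,p)$ by symmetrization. The proof also gives better bounds. In high dimensions it allows $\gamma$ of order $p$ once $p=\Omega(\log n/n)$, and in three dimensions it allows $\gamma$ of order $p/\sqrt{\log n}$ once $p=\Omega(\log^2 n/n)$.
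\end{abstract}

\section{Introduction}

Let $x_1,\dots,x_n$ be distinct unknown points of $\R^d$, where $n\ge3$ and $d\ge2$. Each edge $ij$ of a graph $G=([n],E)$, written with $i<j$, carries a unit vector $v_{ij}$. The edges are divided into good and bad ones, $E=E_g\sqcup E_b$, and
\begin{equation}\label{eq:obs}
v_{ij}=\frac{x_i-x_j}{\|x_i-x_j\|}\qquad\text{whenever } ij\in E_g .
\end{equation}
Nothing is assumed about the unit vectors on the bad edges, and we are not told which edges are bad. The location recovery problem asks for the points $x_i$, up to a common translation and a positive scaling. For $d=3$ this is the step of Structure from Motion in which camera positions are computed from relative directions, and the bad edges model mismatched images.

Two convex programs for this problem have been analyzed under adversarial corruption: the least unsquared deviations (LUD) program of \"Ozye\c{s}il and Singer \cite{OS}, and the ShapeFit program of Hand, Lee and Voroninski \cite{HLV}. The first guarantee was proved in \cite{HLV}, for Gaussian points and Erd\H{o}s--R\'enyi graphs. That proof propagates rotations through the triangles of $G$, which requires the common neighbors of every pair of vertices to be `well-distributed.' It then splits into cases according to how the good and bad edges are stretched. The case analysis and the Gaussian estimates are carried out once for large $d$ and again for $d=3$.

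Later work on these programs follows the same plan. The same authors treated bipartite graphs by using $4$-cycles in place of triangles \cite{HLV2}. Lerman, Shi and Zhang \cite{LSZ} adapted the argument to LUD in $\R^3$, allowing on the order of $np^{7/3}/\log^{9/2}n$ bad edges per vertex. For a different method, which reweights edges according to the consistency of triangles, Li, Shi and Lerman \cite{LSL} separate good edges from bad ones with on the order of $np/\sqrt{\log n}$ bad edges per vertex. All of these arguments need $G$ to be dense enough that pairs of vertices have many common neighbors.

In this paper we reprove both recovery theorems of \cite{HLV} without well-distributedness, codegrees, or a case analysis, and in all dimensions at once. The proof uses no result from the papers above. Its only outside inputs are three textbook tail bounds, stated in Section~\ref{sec:notation}.

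\subsection{Problem formulation}

For a configuration $T=(t_1,\dots,t_n)$ of points in $\R^d$, put
\[
R(T)=\sum_{ij\in E}\|P_{v_{ij}^\perp}(t_i-t_j)\|,\qquad L(T)=\sum_{ij\in E}\ip{t_i-t_j}{v_{ij}},
\]
where $P_{v^\perp}$ is the orthogonal projection onto $v^\perp$. ShapeFit \cite{HLV} is the program
\begin{equation}\label{eq:shapefit}
\min_T\ R(T)\quad\text{subject to}\quad L(T)=1,\quad \sum_{i}t_i=0 .
\end{equation}
Write $X=(x_1,\dots,x_n)$ and $\bar x=\frac1n\sum_i x_i$. We say that ShapeFit \emph{tolerates corruption $\gamma$} on $(X,G)$ if the following holds. For every $E_b\subseteq E$ of maximum degree at most $\gamma n$, and every choice of unit vectors $v_{ij}$ satisfying \eqref{eq:obs}, the program \eqref{eq:shapefit} has exactly one minimizer, and this minimizer is $(\alpha(x_i-\bar x))_{i\in[n]}$ for some $\alpha>0$. In particular, the adversary may see $X$ and $G$ before choosing the corruptions.

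\subsection{Main results}

In the three theorems below, $x_1,\dots,x_n$ are i.i.d.\ $\mathcal N(0,I_{d\times d})$, the graph $G$ is drawn from $G(n,p)$ independently of them, and $c_0,c_1,C_1$ are positive absolute constants. We begin with high dimensions.

\begin{theorem}\label{thm:high}
If $n\le e^d$ and $p\ge C_1\log n/n$, then with probability at least $1-e^{-c_1np}-e^{-d}$, ShapeFit tolerates corruption $\gamma=c_1p$.
\end{theorem}

This contains Theorem~1 of \cite{HLV}. That theorem assumes $p=\Omega(n^{-1/4})$ and
\[
\max\big(2^6/c^6,\ (4^3/c^3)\log^3 n\big)\le n\le e^{cd/6}
\]
for a suitable constant $c$, and gives $\gamma=\Omega(p^4)$ with probability at least $1-e^{-n^{1/6}}-13e^{-cd/2}$. For small enough $c\le1$, these hypotheses force $n\le e^d$, $np\ge C_1\log n$ and $c_1np\ge n^{1/6}$, so the conclusion follows from Theorem~\ref{thm:high}. The orders of $p$ and $\gamma$ in Theorem~\ref{thm:high} cannot be improved: for $p\le\log n/(2n)$ the graph typically has an isolated vertex, and $\gamma=2p$ typically allows $E_b=E$.

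The second result concerns three dimensions.

\begin{theorem}\label{thm:three}
If $d=3$ and $p\ge C_1\log^2 n/n$, then with probability at least $1-n^{-4}$, ShapeFit tolerates corruption $\gamma=c_1p/\sqrt{\log n}$.
\end{theorem}

This contains Theorem~2 of \cite{HLV}, which gives $\gamma=\Omega(p^5/\log^3n)$ with the same probability, for large $n$ and $p=\Omega(n^{-1/5}\log^{3/5}n)$. Both results come from the following statement, with $K=2$ and $K=2\sqrt{\log n}$ respectively.

\begin{theorem}\label{thm:all}
For all $n\ge3$, $d\ge2$, $0<p\le1$ and $K\ge1$, ShapeFit tolerates corruption $\gamma=c_0p/K$ with probability at least
\[
1-ne^{-K^2d/2}-6ne^{-c_0np/K^2}.
\]
\end{theorem}

We have made no attempt to optimize the constants.

\subsection{Intuition}

Write a competitor $T$ as $t_i=\alpha x_i+w+h_i$, a copy of the true shape plus a deformation. As in \cite{HLV}, call $\|P_{(x_i-x_j)^\perp}(h_i-h_j)\|$ the \emph{rotation} of the pair $ij$. On a good edge, the rotation is exactly what the objective charges.

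The simplification comes from measuring the deformation on the vertices, by $\sum_i\|h_i\|$. The adversary's budget is also given per vertex, so the bad edges can lower the objective by only $O(\gamma n)\sum_i\|h_i\|$. It is therefore enough to choose $\alpha$ and $w$ so that the total rotation over all of $E$ is at least of order $(np/K)\sum_i\|h_i\|$. This is a quantitative form of parallel rigidity (see \cite{OS}), analogous to Korn's inequality, and it makes no mention of the corruptions. We prove it for the complete graph by triangulation, and then show that it survives random sampling of the edges.

\subsection{Organization of the paper}

Section~\ref{sec:notation} fixes notation and lists the tail bounds we use. Section~\ref{sec:proof} contains the entire proof.

\subsection{Notation}\label{sec:notation}

The Euclidean norm is $\|\cdot\|$. For a tuple of vectors $H=(h_1,\dots,h_n)$, let $h_{ij}=h_i-h_j$ and $\|H\|_1=\sum_i\|h_i\|$, and likewise for other letters. If an edge set $E'$ has maximum degree at most $\Delta$, the triangle inequality gives
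\begin{equation}\label{eq:deg}
\sum_{ij\in E'}\|h_{ij}\|\le\Delta\|H\|_1 .
\end{equation}
Let $\eta_{ij}(T)=\|P_{x_{ij}^\perp}t_{ij}\|$ for $i\ne j$, and let $\eta_{ii}(T)=0$. We write $T=\alpha X+w+H$ to mean that $t_i=\alpha x_i+w+h_i$ for all $i$, where $\alpha\in\R$ and $w\in\R^d$. In that case $\eta_{ij}(T)=\eta_{ij}(H)\le\|h_{ij}\|$.

The following bounds, in which $s\ge0$, can be found in \cite{BLM}.
\begin{itemize}
\item (Chernoff) A binomial variable with mean at most $\mu$ exceeds $2\mu$ with probability at most $e^{-\mu/3}$.
\item (Gaussian concentration) If $g\sim\mathcal N(0,I_{d\times d})$, then $\P(\|g\|>\sqrt d+s)\le e^{-s^2/2}$.
\item (Bounded differences) If $Y$ is a function of $n$ independent variables, and changing any one of them changes $Y$ by at most $b$, then $\P(Y\le\E Y-s)\le e^{-2s^2/(nb^2)}$.
\end{itemize}

\section{Proof of recovery}\label{sec:proof}

Like \cite{HLV}, we first prove recovery under deterministic conditions, and then verify those conditions in the random model. The argument rests on three facts:
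\begin{itemize}
\item If many triples of locations form well-shaped triangles, then the total rotation over all pairs controls the deformation (Lemma~\ref{lem:rigid}).
\item Gaussian locations form many well-shaped triangles (Lemma~\ref{lem:gauss}).
\item A random graph captures nearly its expected share of the total rotation, for all deformations simultaneously (Lemmas~\ref{lem:scalar} and~\ref{lem:sample}).
\end{itemize}
Sections~\ref{sec:det}--\ref{sec:detproof} are deterministic. Sections~\ref{sec:gauss} and~\ref{sec:graph} treat the random locations and the random graph, and Section~\ref{sec:final} combines the results.

\subsection{Deterministic recovery theorem}\label{sec:det}

\begin{definition}
Let $r>0$. A three-element set $\{a,b,c\}\subseteq[n]$ is \emph{$r$-fat} if the triangle $x_ax_bx_c$ has all altitudes at least $r$ and all sides at most $200r$.
\end{definition}

The sides of a fat triangle need not be edges of $G$.

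\begin{theorem}\label{thm:det}
Let $p,r,D>0$ and $0<\delta\le r/(48000D)$. Suppose that $\bar x=0$ and that
\begin{enumerate}
\setlength{\itemsep}{1pt}
\item at least a third of all triples are $r$-fat,
\item $\|x_{ij}\|\le D$ for all $i,j$,
\item $G$ has maximum degree at most $2np$,
\item $\sum_{ij\in E}\eta_{ij}(H)\ge p\sum_{i<j}\eta_{ij}(H)-\delta np\|H\|_1$ for all $H\in(\R^d)^n$,
\item $\sum_{ij\in E}\|x_{ij}\|\ge\frac14np\|X\|_1$,
\item $E_b$ has maximum degree at most $\delta np/32$.
\end{enumerate}
Then $L(X)>0$, and $X/L(X)$ is the only minimizer of \eqref{eq:shapefit}.
\end{theorem}

Conditions 1 and 2 imply $r\le D$, so $\delta\le1$.

\subsection{Fat triangles control deformations}

Averaging over triangles and tetrahedra of the complete graph is an idea from \cite{HLV}, where it serves to compare the stretching of two edges. Here we use a triangle to fix the translation and the scale, and then bound the displacement of each vertex directly.

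\begin{lemma}\label{lem:rigid}
Under Conditions 1 and 2, every $T\in(\R^d)^n$ can be written as $T=\alpha X+w+H$ with
\[
\|H\|_1\le\frac{24000D}{rn}\sum_{i<j}\eta_{ij}(T).
\]
\end{lemma}

\begin{proof}
Write $\eta_{ij}=\eta_{ij}(T)$ and $S=\sum_{i<j}\eta_{ij}$. To each triple $\{a,b,c\}$ associate the numbers
\[
s=\eta_{ab}+\eta_{bc}+\eta_{ca},\qquad Q=\sum_{i=1}^n(\eta_{ia}+\eta_{ib}+\eta_{ic}+400s).
\]
The average of $Q$ over all triples is $6S/n+2400S/(n-1)\le4000S/n$. By Condition 1, we can fix an $r$-fat triple with $Q\le12000S/n$. Choose $\alpha$ so that $h_{ab}=t_{ab}-\alpha x_{ab}$ is orthogonal to $x_{ab}$, and then choose $w$ so that $h_a=0$. Thus $\|h_b\|=\eta_{ab}$.

Every line is at distance at least $r/2$ from one of $x_a,x_b,x_c$. Indeed, among the projections of these points onto the line, one is a convex combination of the other two. If all three distances were less than $r/2$, the corresponding vertex would be at distance less than $r$ from the same convex combination of the other two vertices, contradicting fatness.

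We claim that for every $i\in[n]$ there is $j\in\{a,b,c\}\setminus\{i\}$ such that
\begin{equation}\label{eq:locate}
\frac r2\|h_i\|\le\|x_{ij}\|\,\|P_{x_{ij}^\perp}h_i\|\le\|x_{ij}\|\,\big(\eta_{ij}+\|h_j\|\big).
\end{equation}
This is trivial if $h_i=0$. Otherwise, take $x_j$ at distance at least $r/2$ from the line $x_i+\R h_i$. The middle expression is the area of the parallelogram spanned by $x_{ij}$ and $h_i$, and computing this area with $h_i$ as the base gives the first inequality. The second holds because $h_i=h_{ij}+h_j$.

Taking $i=c$ in \eqref{eq:locate} and using $\|x_{cj}\|\le200r$ gives $\|h_c\|\le400s$. Hence $\|h_j\|\le400s$ for all $j\in\{a,b,c\}$. Now sum \eqref{eq:locate} over all $i$, using $\|x_{ij}\|\le D$, to obtain $\|H\|_1\le(2D/r)Q$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:det}}\label{sec:detproof}

The bad edges are handled by the triangle inequality, as in \cite{HLV}. That paper works with deformations satisfying $L(H)=0$, a normalization that depends on the corruptions. The advantage of a normalization that does not depend on them was pointed out, for LUD, in \cite[Section~2.5]{LSZ}. We use the one supplied by Lemma~\ref{lem:rigid}.

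\begin{proof}[Proof of Theorem~\ref{thm:det}]
By \eqref{eq:deg} and Conditions 5 and 6,
\[
R(X)\le\sum_{ij\in E_b}\|x_{ij}\|\le\frac{\delta np}{32}\|X\|_1,\qquad
L(X)\ge\sum_{ij\in E}\|x_{ij}\|-2\sum_{ij\in E_b}\|x_{ij}\|\ge\frac{np}{8}\|X\|_1>0 .
\]
So $X/L(X)$ is feasible, and its objective value $\rho=R(X)/L(X)$ lies in $[0,\delta/4]$.

Let $T$ be feasible, and write $T=\alpha X+w+H$ as in Lemma~\ref{lem:rigid}. The bound on $\delta$ gives $\sum_{i<j}\eta_{ij}(H)\ge2\delta n\|H\|_1$, so by Condition 4,
\begin{equation}\label{eq:korn}
\sum_{ij\in E}\eta_{ij}(H)\ge\delta np\|H\|_1 .
\end{equation}
A good edge contributes $\eta_{ij}(H)$ to $R(T)$ and nothing to $R(X)$. For a bad edge,
\[
\|P_{v_{ij}^\perp}t_{ij}\|\ \ge\ |\alpha|\,\|P_{v_{ij}^\perp}x_{ij}\|-\|h_{ij}\|\ \ge\ \alpha\|P_{v_{ij}^\perp}x_{ij}\|+\eta_{ij}(H)-2\|h_{ij}\| .
\]
Summing over $E$, and using \eqref{eq:korn}, \eqref{eq:deg} and Condition 6, we get
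\[
R(T)\ge\alpha R(X)+\tfrac{15}{16}\delta np\|H\|_1 .
\]
Feasibility gives $\alpha L(X)=1-L(H)$, and $L(H)\le2np\|H\|_1$ by \eqref{eq:deg} and Condition 3. Therefore $\alpha R(X)=\rho(1-L(H))\ge\rho-\frac12\delta np\|H\|_1$, and so
\[
R(T)\ge\rho+\tfrac7{16}\delta np\|H\|_1 .
\]
Thus $R(T)>\rho$ unless $H=0$. If $H=0$, the two constraints force $w=0$ and $\alpha=1/L(X)$.
\end{proof}

\subsection{Properties of Gaussians}\label{sec:gauss}

\begin{lemma}\label{lem:gauss}
Let $x_1,\dots,x_n$ be i.i.d.\ $\mathcal N(0,I_{d\times d})$ and let $K\ge1$. With probability at least $1-ne^{-K^2d/2}-e^{-n/162}$, Conditions 1 and 2 hold with $r=\sqrt d/40$ and $D=4K\sqrt d$.
\end{lemma}

\begin{proof}
By Gaussian concentration, $\max_i\|x_i\|\le2K\sqrt d$ except with probability $ne^{-K^2d/2}$. This gives Condition 2.

Fix a triple $\{a,b,c\}$. Since $\E\|x_{ab}\|^2=2d$, Markov's inequality shows that a given side exceeds $200r=5\sqrt d$ with probability at most $2/25$. Given $x_a$ and $x_b$, the altitude from $x_c$ is distributed as $\|g+m\|$, where $g$ is a standard Gaussian vector in $\R^{d-1}$ and $m$ is fixed. A Gaussian integral and Bernoulli's inequality give
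\[
\E e^{-\|g+m\|^2/r^2}=\Big(1+\frac2{r^2}\Big)^{-(d-1)/2}e^{-\|m\|^2/(r^2+2)}\le\Big(\frac{2(d-1)}{r^2}\Big)^{-1/2}\le\frac1{40}.
\]
So a given altitude is less than $r$ with probability at most $e/40$, and the triple is $r$-fat with probability at least $1-3(2/25+e/40)>1/2$. Moving one point changes the fraction of $r$-fat triples by at most $3/n$. By the bounded differences inequality with $s=1/6$, this fraction is below $1/3$ with probability at most $e^{-n/162}$.
\end{proof}

\subsection{Random graphs preserve total rotation}\label{sec:graph}

Let $G$ be drawn from $G(n,p)$, and for $i<j$ let $\xi_{ij}$ be the indicator of the event $ij\in E$. We first treat absolute values of linear forms. The method, symmetrization followed by contraction, is the standard one for $\ell_1$ sampling \cite{Tal,CP}. The contraction step is a special case of the principle in \cite[Theorem~4.12]{LT}, and the use of $\cosh$ to bound vector sums in any dimension follows Pinelis \cite{Pin}. Each step takes a few lines here, so we prove them all.

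We will use twice that $\phi(\tau)=\cosh\sqrt\tau=\sum_k\tau^k/(2k)!$ is convex on $[0,\infty)$. The first use is the inequality
\begin{equation}\label{eq:cosh}
\tfrac12\big(\cosh\|s+y\|+\cosh\|s-y\|\big)\le\cosh\|s\|\cosh\|y\|
\end{equation}
for vectors $s,y$. The left side is the average of $\phi$ at the two points $\|s\|^2+\|y\|^2\pm2\ip sy$. By convexity it can only grow when $\ip sy$ is replaced by $\|s\|\|y\|$, and it then equals the right side.

\begin{lemma}\label{lem:scalar}
For $i<j$, let $y_{ij}\in\R^m$ be fixed vectors of norm at most $1$. Let
\[
W=\max_{F\in(\R^m)^n,\ \|F\|_1\le1}\ \sum_{i<j}(p-\xi_{ij})\,|\ip{y_{ij}}{f_{ij}}| .
\]
Then $\E\cosh(\lambda W)\le ne^{2\lambda^2np}$ for $0\le\lambda\le1$.
\end{lemma}

\begin{proof}
All maxima over $F$ are taken over $\|F\|_1\le1$. They are nonnegative because $F=0$ is allowed, and $\cosh$ is convex and increasing on $[0,\infty)$. Let $\xi'$ be an independent copy of $\xi$. The variables $\sigma_{ij}=\xi'_{ij}-\xi_{ij}\in\{-1,0,1\}$ are independent and symmetric, and each is nonzero with probability at most $2p$. Since $p=\E\xi'_{ij}$, Jensen's inequality gives
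\[
\E\cosh(\lambda W)\le\E\cosh\Big(\lambda\max_F\sum_{i<j}\sigma_{ij}|\ip{y_{ij}}{f_{ij}}|\Big).
\]

We can remove the absolute values one at a time without decreasing the right side. To see this, fix a pair $ij$, and condition on $\sigma_{ij}\neq0$ and on all the other variables $\sigma_{k\ell}$. Let $B(F)=\ip{y_{ij}}{f_{ij}}$, and let $A(F)$ be the sum of the other terms. Before the removal, the maximum is equally likely to be $\max(A+|B|)$ or $\max(A-|B|)$. Afterwards, it is equally likely to be $\max(A+B)$ or $\max(A-B)$. The larger of the last two numbers equals $\max(A+|B|)$, and the smaller is at least $\max(A-|B|)$, as required.

Once all absolute values are removed, the sum is $\sum_i\ip{Z_i}{f_i}$, where
\[
Z_i=\sum_{j>i}\sigma_{ij}y_{ij}-\sum_{j<i}\sigma_{ji}y_{ji}.
\]
Its maximum over $F$ is $\max_i\|Z_i\|$. Hence $\E\cosh(\lambda W)\le\sum_i\E\cosh\|\lambda Z_i\|$. By \eqref{eq:cosh} and the bound $\cosh\lambda-1\le\lambda^2$, every fixed vector $s$ satisfies
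\[
\E\cosh\|s\pm\lambda\sigma_{ij}y_{ij}\|\le\big(1+2p(\cosh\lambda-1)\big)\cosh\|s\|\le e^{2\lambda^2p}\cosh\|s\| .
\]
Adding the $n-1$ independent terms of $Z_i$ one at a time gives $\E\cosh\|\lambda Z_i\|\le e^{2\lambda^2np}$.
\end{proof}

To pass to rotations, we use the classical representation of a Euclidean norm as a Gaussian average of absolute values. A truncation and one extra coordinate keep the bound independent of $d$.

\begin{lemma}\label{lem:sample}
For $i<j$, let $u_{ij}\in\R^d$ be fixed unit vectors, and let $0<\delta\le1$. With probability at least $1-2ne^{-\delta^2np/128}$, every $H\in(\R^d)^n$ satisfies
\[
\sum_{ij\in E}\|P_{u_{ij}^\perp}h_{ij}\|\ge p\sum_{i<j}\|P_{u_{ij}^\perp}h_{ij}\|-\delta np\|H\|_1 .
\]
\end{lemma}

\begin{proof}
Let $z\sim\mathcal N(0,I_{d\times d})$ be independent of $G$, and let $\chi_{ij}$ be the indicator of $|\ip z{u_{ij}}|\le1$. Define vectors in $\R\times\R^d$ by
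\[
y_{ij}=\frac{\chi_{ij}}{\sqrt2}\big(1,\,-\ip z{u_{ij}}u_{ij}\big),\qquad f_i=\big(\ip z{h_i},\,h_i\big).
\]
Then $\|y_{ij}\|\le1$, $\E_z\|f_i\|^2=2\|h_i\|^2$, and $\ip{y_{ij}}{f_{ij}}=\chi_{ij}\ip z{P_{u_{ij}^\perp}h_{ij}}/\sqrt2$. The components of $z$ along $u_{ij}$ and orthogonal to it are independent, so
\[
\E_z|\ip{y_{ij}}{f_{ij}}|=\theta\,\|P_{u_{ij}^\perp}h_{ij}\|,\qquad\text{where }\ \theta=\frac{\P(|\mathcal N(0,1)|\le1)}{\sqrt\pi}>\frac{\sqrt2}4 .
\]
Let $W_z$ be the variable of Lemma~\ref{lem:scalar} for these $y_{ij}$, and let $V=(\E_zW_z^2)^{1/2}$. Note that $V$ depends on $G$ but not on $H$. For every $H$, the Cauchy--Schwarz inequality gives
\[
\sum_{i<j}(p-\xi_{ij})\|P_{u_{ij}^\perp}h_{ij}\|\le\frac1\theta\,\E_z\Big[W_z\sum_i\|f_i\|\Big]\le\frac{\sqrt2}{\theta}\,V\|H\|_1\le4V\|H\|_1 .
\]
By the convexity of $\phi$ and Lemma~\ref{lem:scalar}, we have $\E_G\cosh(\lambda V)\le\E_z\E_G\cosh(\lambda W_z)\le ne^{2\lambda^2np}$. Markov's inequality with $\lambda=\delta/16$ now yields
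\[
\P(4V>\delta np)\le2ne^{2\lambda^2np-\lambda\delta np/4}=2ne^{-\delta^2np/128}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorems~\ref{thm:high}, \ref{thm:three} and~\ref{thm:all}}\label{sec:final}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
Set $r=\sqrt d/40$, $D=4K\sqrt d$ and $\delta=10^{-7}/K$, so that $\delta\le r/(48000D)$. The points are almost surely distinct, and Lemma~\ref{lem:gauss} provides Conditions 1 and 2. Condition on the points and translate them so that $\bar x=0$. The translation affects neither these two conditions nor the observations.

By Chernoff's bound, Condition 3 fails with probability at most $ne^{-np/3}$. Condition 4 is Lemma~\ref{lem:sample} with $u_{ij}=x_{ij}/\|x_{ij}\|$. For Condition 5, apply Lemma~\ref{lem:sample} a second time, with unit vectors $u_{ij}$ orthogonal to $x_{ij}$ and with $H=X$. Since $nx_i=\sum_jx_{ij}$, we have $\sum_{i<j}\|x_{ij}\|\ge\frac n2\|X\|_1$, and therefore
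\[
\sum_{ij\in E}\|x_{ij}\|\ge\big(\tfrac12-\delta\big)np\|X\|_1\ge\tfrac14np\|X\|_1 .
\]
In total, the probability that one of Conditions 1--5 fails is at most
\[
ne^{-K^2d/2}+e^{-n/162}+ne^{-np/3}+4ne^{-\delta^2np/128}\le ne^{-K^2d/2}+6ne^{-\delta^2np/128}.
\]
These five conditions involve only $X$ and $G$. When they hold, Theorem~\ref{thm:det} applies to every $E_b$ satisfying Condition 6 and to all corrupted directions, so ShapeFit tolerates corruption $\delta p/32$. The theorem follows with $c_0=10^{-17}$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:high} and~\ref{thm:three}]
Take $c_1=c_0/8$ and $C_1=32/c_0$, and note that $6n\le n^3$. For Theorem~\ref{thm:high}, apply Theorem~\ref{thm:all} with $K=2$. The failure probability is at most
\[
ne^{-2d}+n^3e^{-2c_1np}\le e^{-d}+e^{-c_1np},
\]
because $n\le e^d$ and $c_1np\ge4\log n$. For Theorem~\ref{thm:three}, apply it with $K=2\sqrt{\log n}$ and $d=3$. Then $K^2d/2=6\log n$ and $c_0np/K^2\ge8\log n$, so the failure probability is at most $2n^{-5}\le n^{-4}$. In both cases $c_0p/K$ is at least the stated value of $\gamma$.
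\end{proof}

\end{document}
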